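\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\huge Variance-Only Maximal Inequalities for Conditionally Symmetric Martingales that are Exact beyond Explicit Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what conditional symmetry gains for a discrete-time real martingale when only its predictable quadratic variation $Q_n$ is controlled. For $z>\sqrt r$, the largest probability of gaining $z$ while $Q_n\le r$ equals $r/(2z^2)$ if and only if $z\ge\frac{3+\sqrt5}{2}\sqrt r$. The probability of failing to do so is at least $z/\sqrt{z^2+3r}$, which is attained when $r/z^2=(4^k-1)/3$, $k\in\N$. For $ab\ge\frac12$, the supremum of the probability of reaching the line $a+bQ_n$ is an explicit series; the same formula is false for all sufficiently small $ab$. The upper bounds also hold for conditionally symmetric supermartingales.
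\end{abstract}

\section{Introduction and Main Results}

Many martingale inequalities can be strengthened when the jumps are symmetric given the past (see, e.g., Wang (1991), de la Pe\~na (1999), Dzhaparidze and van Zanten (2001), Pinelis (2007), Os\c{e}kowski (2010) and Sason (2013)). We work in the following setting.

\begin{definition}
A real-valued martingale $\{X_k,\mathcal F_k\}_{k\ge0}$ with jumps $\xi_k\triangleq X_k-X_{k-1}$ is \emph{conditionally symmetric} if $\xi_k$ and $-\xi_k$ have the same conditional law given $\mathcal F_{k-1}$, for each $k\in\N$. We write
\[
S_n\triangleq X_n-X_0,\qquad Q_n\triangleq\sum_{k=1}^n\E[\xi_k^2\,|\,\mathcal F_{k-1}],
\]
and assume throughout that each $Q_n$ is a.s.\ finite.
\end{definition}

If in addition $|\xi_k|\le d$, then Theorem~4 of Sason (2013) refines an inequality of Freedman (1975) to
\begin{equation}\label{eq:sason}
\pr(\exists\,n:\ S_n\ge z,\ Q_n\le r)\le\inf_{\lambda\ge0}\exp\Bigl(-\lambda z+\frac{r}{d^2}\bigl[\cosh(\lambda d)-1\bigr]\Bigr),\qquad z,r>0.
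\end{equation}
The right-hand side tends to $1$ as $d\to\infty$. This letter asks what remains of the gain from conditional symmetry when the bound on the jumps is removed. For a single jump, symmetry halves Chebyshev's bound to $r/(2z^2)$. After two jumps, however, $S_n$ need not be symmetric. We show that the halved bound survives from about $2.618$ standard deviations on, and that it fails between $1$ and this threshold.

The closest earlier results that we know of are due to Fan, Grama and Liu (2015, 2017), who extend \eqref{eq:sason} to unbounded jumps. Corollary~2.5 of their first paper is a Fuk--Nagaev inequality. With a truncation slightly below $z$, it yields the bound $(1+o(1))\,r/(2z^2)$ as $z/\sqrt r\to\infty$. Their second paper, like the self-normalized inequalities of de la Pe\~na (1999), also requires control of the realized squares of the jumps. Dzindzalieta (2006) found the exact tail bound for a fixed number of bounded, conditionally symmetric jumps, without a variance constraint.

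\subsection{Main Results}

Theorems~\ref{th:level} and~\ref{th:line} are new. Each is followed by its classical counterpart for general martingales. Let $\varphi\triangleq\frac{1+\sqrt5}2$ and $\rho\triangleq1/\varphi$, so that $\varphi^2=\frac{3+\sqrt5}2$. Define
\begin{equation}\label{eq:f}
f(u)\triangleq\begin{cases}
1,&u\le0,\\
1-u/\sqrt{u^2+3},&0\le u\le1,\\
R(u),&1\le u\le\varphi^2,\\
1/(2u^2),&u\ge\varphi^2,
\end{cases}
\end{equation}
where $R$ is the cubic polynomial
\[
R(u)\triangleq\tfrac12\rho^4+\rho^6(\varphi^2-u)+\tfrac12\rho^4(\varphi^2-u)^2+\rho^7(\varphi^2-u)^3 .
\]

\begin{theorem}\label{th:level}
Let $z,r>0$ and $u\triangleq z/\sqrt r$. Every conditionally symmetric martingale satisfies
\begin{equation}\label{eq:level}
\pr(\exists\,n:\ S_n\ge z,\ Q_n\le r)\le f(u)\le1-\frac{z}{\sqrt{z^2+3r}} .
\end{equation}
Let $\Pi(u)$ be the supremum of the left-hand side over all such martingales (by scaling, it depends only on $u$). Then:
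\begin{enumerate}
\item $\Pi(u)=1/(2u^2)$ for $u\ge\varphi^2$, whereas $\Pi(u)>1/(2u^2)$ for $1<u<\varphi^2$.
\item $\Pi(u)=f(u)=1-2^{-k}$ for $u=\sqrt{3/(4^k-1)}$ and $k\in\N$.
\item $\Pi(u)\ge\frac45f(u)$ for $u\ge1$, and $1-\Pi(u)\le\frac65\bigl(1-f(u)\bigr)$ for $u\le1$.
\end{enumerate}
\end{theorem}

Without symmetry, the best possible bound is the following one. It results from applying the one-sided maximal inequality of Marshall (1960) to the martingale stopped just before $Q_n$ exceeds $r$.

\begin{theorem}\label{th:marshall}
For every real-valued martingale and $z,r>0$,
\[
\pr(\exists\,n:\ S_n\ge z,\ Q_n\le r)\le\frac{r}{r+z^2}.
\]
\end{theorem}

\begin{remark}
For large $u$, conditional symmetry asymptotically halves this bound. For small $u$, it changes the order of the least probability of missing the level, from $u^2$ to $u$.
\end{remark}

\begin{remark}
No threshold appears if the jumps are independent and symmetric. Indeed, stopping a martingale when it first reaches one of the levels $\pm z$, and again when it reaches the other, shows that
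\[
\pr\Bigl(\max_{k\le n}S_k\ge z\Bigr)+\pr\Bigl(\min_{k\le n}S_k\le-z\Bigr)\le\frac{\E[S_n^2]}{z^2},
\]
and for such jumps the two probabilities are equal.
\end{remark}

Theorem~\ref{th:level} also solves the extremal problem behind \eqref{eq:sason} in a range of its parameters.

\begin{corollary}\label{cor:bounded}
If $\varphi^2\sqrt r\le z\le d$, then the maximum of the left-hand side of \eqref{eq:sason}, over conditionally symmetric martingales with $|\xi_k|\le d$, equals $r/(2z^2)$.
\end{corollary}

By comparison, the right-hand side of \eqref{eq:sason} is asymptotic to $\bigl(er/(2zd)\bigr)^{z/d}$ as $r\to0$.

We turn to a boundary that grows linearly with $Q_n$. Put $c_0\triangleq1$, $c_n\triangleq\prod_{j=1}^n(1-2^{-j})$, and
\begin{equation}\label{eq:W}
W(x)\triangleq\sum_{n=0}^\infty\frac{(-1)^nc_n}{n!\,x^n},\qquad x>0 .
\end{equation}
Let $T(x)=\alpha_1x+\alpha_2x^2+\alpha_3x^3$ be the cubic whose value and first two derivatives at $x=\frac12$ agree with those of $W$.

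\begin{theorem}\label{th:line}
Let $a,b>0$ and $x\triangleq ab$. Let $\Sigma(x)$ be the supremum of $\pr(\exists\,n:\ S_n\ge a+bQ_n)$ over all conditionally symmetric martingales (by scaling, it depends only on $x$). If $x\ge\frac12$, then
\begin{equation}\label{eq:line}
\Sigma(x)=1-W(x)=\frac1{2x}-\frac3{16x^2}+\frac7{128x^3}-\cdots .
\end{equation}
If $x<\frac12$, then $1-W(x)\le\Sigma(x)\le1-T(x)$. Moreover, there is a number $x_*\in(0,\frac12]$ such that $\Sigma(x)=1-W(x)$ for $x>x_*$, and $\Sigma(x)>1-W(x)$ for $x<x_*$.
\end{theorem}

The best possible bound for general martingales is due to Dubins and Savage (1965a).

\begin{theorem}\label{th:DS}
For every real-valued martingale and $a,b>0$,
\[
\pr(\exists\,n:\ S_n\ge a+bQ_n)\le\frac1{1+ab}.
\]
\end{theorem}

\begin{remark}
Since $1-W(\frac12)>0.54$, formula \eqref{eq:line} covers all crossing probabilities up to $0.54$. We do not determine $x_*$, the function $\Sigma$ below $x_*$, or the exact value of $\Pi(u)$ for $u<\varphi^2$ outside the sequence in Theorem~\ref{th:level}.
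\end{remark}

Following Sason (2013), call a supermartingale conditionally symmetric if each $\eta_k\triangleq X_k-\E[X_k|\mathcal F_{k-1}]$ has a symmetric conditional law given $\mathcal F_{k-1}$.

\begin{corollary}\label{cor:super}
The upper bounds in Theorems~\ref{th:level} and~\ref{th:line} hold for conditionally symmetric supermartingales, with $S_n\triangleq X_n-X_0$ and $Q_n\triangleq\sum_{k\le n}\E[\eta_k^2|\mathcal F_{k-1}]$.
\end{corollary}

\subsection{Construction of the Martingales for the Lower Bounds}

For $s>0$ and $0\le v\le s^2$, an \emph{$(s,v)$-jump} takes each of the values $\pm s$ with conditional probability $v/(2s^2)$, and is zero otherwise. Its conditional variance is $v$. In the first three examples, the \emph{distance} is $z-S_n$ and the \emph{budget} is $r-Q_n$. Examples~\ref{ex:double} and~\ref{ex:line} are versions of the bold play of Dubins and Savage (1965b).

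\begin{example}\label{ex:one}
If $r\le z^2$, a single $(z,r)$-jump reaches $z$ with probability $r/(2z^2)$.
\end{example}

\begin{example}\label{ex:double}
While the distance $y>0$ and the budget $t$ satisfy $t\ge y^2$, make a $(y,y^2)$-jump. It either reaches $z$, in which case we stop, or replaces $(y,t)$ by $(2y,t-y^2)$. Once $t<y^2$, finish as in Example~\ref{ex:one}.
\end{example}

\begin{example}\label{ex:two}
Let $r=1$ and $z=u>1$. For a small $v>0$, put $y=\sqrt{1-v}$ and make a $(u-y,v)$-jump. The budget is now $y^2$, and the distance is $y$, $u$ or $2u-y$. Finish as in Example~\ref{ex:one}.
\end{example}

\begin{example}\label{ex:line}
Let $0<\varepsilon\le x^2$, and let $Y_n\triangleq x+Q_n-S_n$ be the distance to the line. While $Y_{n-1}>0$, make a $(Y_{n-1}+\varepsilon,\varepsilon)$-jump. Then $Y_n$ is $0$, $Y_{n-1}+\varepsilon$ or $2(Y_{n-1}+\varepsilon)$. Stop when $Y_n=0$.
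\end{example}

\section{Proofs}

Both upper bounds use the classical method of composing the process with a function that turns it into a supermartingale (see Dubins and Savage (1965b) and Burkholder (1991)). As in Lemma~1 of Sason (2013), symmetry lets us regard the relevant expectations as expectations of functions of $\xi_k^2$.

\subsection{Proof of Theorem~\ref{th:level}}

Our aim is the one-step inequality
\begin{equation}\label{eq:step}
\E[f(u-\xi)]\le f\Bigl(\frac u{\sqrt{1+v}}\Bigr)
\end{equation}
for $u>0$ and every symmetric $\xi$ with $\E[\xi^2]=v<\infty$.

The identity $\rho+\rho^2=1$ shows that $R(u)$ agrees with $1/(2u^2)$ at $u=1$ and $u=\varphi^3$. At $u=\varphi^2$, both the values and the derivatives agree. Comparing also the leading coefficients and the values at $u=0$, we get
\begin{equation}\label{eq:factor}
2u^2R(u)-1=\rho^7(u-1)(2u+1)(\varphi^2-u)^2(\varphi^3-u).
\end{equation}
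We have $R''\ge\rho^4=0.14589\ldots$ on $(-\infty,\varphi^2]$, and
\begin{equation}\label{eq:num}
R(1+h)=\tfrac12-mh+\kappa h^2-\rho^7h^3,\qquad m=0.56230\ldots,\quad\kappa=0.24013\ldots,\quad\rho^7=0.03444\ldots
\end{equation}
Let $f_0(u)\triangleq1-\max\{u,0\}/\sqrt{u^2+3}$.

\begin{lemma}\label{lem:basic}
The function $f$ is continuous and non-increasing, and it is convex and continuously differentiable on $[1,\infty)$. Moreover:
\begin{itemize}
\item[(a)] $1/(2u^2)\le f(u)\le5/(8u^2)$ for $u\ge1$; in particular, $f(1.8)<0.193$.
\item[(b)] $f(u)\le1-u/2$ for $u\le1$, and $f(u)\le R(u)$ for $u\le\varphi^3$.
\item[(c)] $f\le f_0$ everywhere.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The first sentence follows from \eqref{eq:f} and the contacts just noted. On $[1,\varphi^2]$,
\[
(u-1)(\varphi^2-u)^2\le\frac{4\varphi^3}{27},\qquad(2u+1)(\varphi^3-u)\le\frac{(2\varphi^3+1)^2}8 .
\]
Hence \eqref{eq:factor} lies in $[0,\frac14]$ there, which gives (a).

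The first part of (b) is clear. For $u\le1$, convexity gives $R(u)\ge\frac12+m(1-u)\ge1-u/2$. On $[\varphi^2,\varphi^3]$, use \eqref{eq:factor}.

For (c), only $u\ge1$ needs attention. There the convex function $f_0$ lies above its tangent $\frac12-\frac38(u-1)$. This tangent dominates $f$ at $1$ and at $1.8$, and hence in between. For $u\ge1.8$, we have $f_0(u)\ge3/(2u^2+6)\ge5/(8u^2)$.
\end{IEEEproof}

For $u>0$ and $v\ge0$, let $H_u(v)\triangleq f(u/\sqrt{1+v})$. For $u>1$, let
\[
L_u(v)\triangleq f(u)+\lambda(u)v,\qquad
\lambda(u)\triangleq\begin{cases}R''(u)/2,&1<u\le\varphi^2,\\ 1/(2u^2),&u\ge\varphi^2.\end{cases}
\]
The two definitions of $\lambda(\varphi^2)$ agree. For a jump size $s\ge0$, we write $p\triangleq u-s$ and $w\triangleq u+s$.

\begin{lemma}\label{lem:L}
If $u>1$ and $s\ge0$, then $f(p)+f(w)\le2L_u(s^2)$.
\end{lemma}

\begin{IEEEproof}
Suppose first that $u\le\varphi^2$. If $w\le\varphi^3$, then Lemma~\ref{lem:basic}(b) gives
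\[
f(p)+f(w)\le R(p)+R(w)=2L_u(s^2),
\]
because $R$ is cubic. If $w>\varphi^3$, then $p<2\varphi^2-\varphi^3=1$. For $p\ne0$, the derivative of $2L_u(s^2)-f(p)-f(w)$ with respect to $s$ is then
\[
R''(u)(w-p)+w^{-3}+f'(p)\ge\rho^4w+w^{-3}-\rho^4p+f'(p)\ge0.631-\rho^4p+f'(p),
\]
since $\rho^4w+w^{-3}$ increases for $w\ge\varphi^3$. This is positive for $p<0$. It is also positive for $0<p<1$, where
\[
-f'(p)=3^{-1/2}(1+p^2/3)^{-3/2}\le\frac{0.578}{1+p^2/2}
\]
and $(0.631-\rho^4p)(1+p^2/2)\ge0.631-0.146p+0.24p^2>0.6$. The claim follows for $u\le\varphi^2$.

Now let $u\ge\varphi^2$. We must show that
\[
f(p)\le M(u,p)\triangleq\frac{1+(u-p)^2}{u^2}-\frac1{2(2u-p)^2},\qquad p\le u .
\]

If $p\le\frac12$, then $2u-p\ge\sqrt3\,u$, so $M\ge\bigl(\frac56+(u-p)^2\bigr)/u^2$. This is at least $1$ for $p\le0$. For $0<p\le\frac12$, the Cauchy--Schwarz inequality bounds it below by $(1+\frac65p^2)^{-1}\ge1-p/2\ge f(p)$.

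If $\frac12\le p\le2$, then $p(u-p)>1$, and therefore
\[
\frac{\partial M}{\partial u}=\frac{2\bigl(p(u-p)-1\bigr)}{u^3}+\frac2{(2u-p)^3}>0 .
\]
This reduces the claim to $u=\varphi^2$, which was treated above.

If $2\le p\le u$, then $pw/u=p(2-p/u)\ge4-4\rho^2>\sqrt6$. Thus
\[
M-\frac1{2p^2}=\frac{s^2}{u^2}\Bigl(1-\frac{3u^2-s^2}{p^2w^2}\Bigr)\ge\frac{s^2}{2u^2},
\]
which settles $p\ge\varphi^2$. For $2\le p\le\varphi^2$, we have $s/u\ge\rho^2(\varphi^2-p)$, and \eqref{eq:factor} gives
\[
f(p)-\frac1{2p^2}=\frac{\rho^4(\varphi^2-p)^2}2\,(1-\rho^3p)\Bigl(2-\frac1p-\frac1{p^2}\Bigr)\le\frac{s^2}{2u^2},
\]
as the last two factors are at most $0.53$ and $1.5$.
\end{IEEEproof}

\begin{lemma}\label{lem:shape}
If $0<u\le1$, then $H_u$ is concave. If $u>1$, then $\min\{H_u,L_u\}$ is concave, and $\{v\ge0:L_u(v)\le H_u(v)\}$ is an interval containing $0$.
\end{lemma}

\begin{IEEEproof}
With $x=u/\sqrt{1+v}\ne1$, we have $H_u'(v)=\mu(x)/u^2$, where $\mu(x)\triangleq-x^3f'(x)/2$. On $(0,1)$, the function $\mu(x)=\frac32x^3(x^2+3)^{-3/2}$ increases. At $x=1$, it jumps up from $\frac3{16}$ to $m/2$. On $(1,\varphi^2)$, its derivative has the sign of the quadratic $-3R'(x)-xR''(x)$, which is positive at $1$ and negative at $\varphi^2$. Beyond $\varphi^2$, it is constant.

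So, for some $x_1\in(1,\varphi^2)$, the function $\mu$ is non-decreasing up to $x_1$ and non-increasing afterwards. Consequently, there is $v_1\ge0$ such that $H_u$ is convex on $[0,v_1]$ and concave on $[v_1,\infty)$, with $v_1=0$ when $u\le x_1$. This proves the first assertion.

Let $u>1$ and $D\triangleq H_u-L_u$. Then $D(0)=0$. If $u\ge\varphi^2$, then $D'(0)=0$. Otherwise, with $t=\varphi^2-u\in(0,\varphi)$,
\[
2D'(0)=-uR'(u)-R''(u)=t\bigl[\rho^2-\rho^6-6\rho^7+(3\rho^5-\rho^4)t-3\rho^7t^2\bigr].
\]
The bracket is concave and exceeds $0.05$ at $t=0$ and at $t=\varphi$, so $D'(0)>0$. In both cases, $D$ is non-negative on $[0,v_1]$ and concave afterwards. Hence $\min\{D,0\}$ is concave and non-increasing on $[0,\infty)$, and the remaining assertions follow.
\end{IEEEproof}

\begin{lemma}\label{lem:H}
If $u>0$ and $s\ge0$, then $f(p)+f(w)\le2H_u(s^2)$.
\end{lemma}

\begin{IEEEproof}
Put $x=u/\sqrt{1+s^2}$, so that $H_u(s^2)=f(x)$.

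\emph{Case 1: $x\le1$.} By Lemma~\ref{lem:basic}(c), it suffices to prove that $f_0(p)+f_0(w)\le2f_0(x)$. For $s\le u$, apply Jensen's inequality to $y\mapsto(y+3)^{-1/2}$ at the points $p^2,w^2$, with weights $p/(2u),w/(2u)$. Since $(p^3+w^3)/(2u)=u^2+3s^2$, this gives
\[
\frac p{\sqrt{p^2+3}}+\frac w{\sqrt{w^2+3}}\ge\frac{2u}{\sqrt{u^2+3s^2+3}}=\frac{2x}{\sqrt{x^2+3}},
\]
as required. As $s$ increases beyond $u$, the sum $f_0(p)+f_0(w)$ decreases while $f_0(x)$ increases.

\emph{Case 2: $x>1$, and at least one of $u\ge\varphi^2$, $u\le\frac43$, $x\ge\frac65$ holds.} By Lemma~\ref{lem:L}, it suffices to show that $L_u(s^2)\le H_u(s^2)$. If $u\ge\varphi^2$, this reads $1/(2x^2)\le f(x)$, which is in Lemma~\ref{lem:basic}(a).

For $1\le y\le u<\varphi^2$ and $k=u-y$, expanding $R$ at $y$ gives
\[
(H_u-L_u)\Bigl(\frac{u^2}{y^2}-1\Bigr)=\frac k{y^2}\,\Psi_y(k),
\]
where
\[
\Psi_y(k)\triangleq\rho^7(y^2+3)k^2-\bigl[\tfrac12(y^2+1)R''(y)-6\rho^7y\bigr]k-y\bigl[yR'(y)+R''(y)\bigr].
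\]
From \eqref{eq:num},
\begin{align*}
\Psi_1(k)&\ge0.137k^2-0.274k+0.082>0,&&0\le k\le\tfrac13,\\
\Psi_{6/5}(k)&\ge0.152k^2-0.288k+0.150>0,&&k\ge0 .
\end{align*}
Take $y=1$ if $u\le\frac43$, and $y=\frac65$ otherwise. Then $y\le x$, so $s^2\le u^2/y^2-1$. The interval property in Lemma~\ref{lem:shape} completes this case.

\emph{Case 3: $1<x<\frac65$ and $\frac43<u<\varphi^2$.} Here $w=u+\sqrt{u^2/x^2-1}$ lies in $(1.8,5.1)$. Convexity and $2m<\frac98$ give
\[
2f(x)\ge1-\tfrac98(x-1)\ge0.775 .
\]
If $p\ge1$, then $f(p)+f(w)<0.693$ and we are done. If $p<1$, then by Lemma~\ref{lem:basic}(b) it is enough to show that
\begin{equation}\label{eq:case3}
p\ge2f(w)+\tfrac94(x-1).
\end{equation}
We have $pw=1+(x^2-1)(1+s^2)$ and $w\le\frac65(1+s^2/2)+s\le\frac32(1+s^2)$. Hence $p\ge1/w+\frac23(x^2-1)$. Also, $\frac94(x-1)-\frac23(x^2-1)<0.157$ on $[1,\frac65]$. So \eqref{eq:case3} follows once we check that $1/w-2f(w)>0.157$.

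On $[\varphi^2,5.1]$, the left-hand side is $1/w-1/w^2\ge4.1/5.1^2>0.157$. On $[1.8,\varphi^2]$, it is at least $1-w/4-2f(w)$, which is concave and exceeds $0.16$ at both endpoints.
\end{IEEEproof}

Let $K=H_u$ if $u\le1$, and $K=\min\{H_u,L_u\}$ if $u>1$. Symmetry, Lemmas~\ref{lem:L}--\ref{lem:H} and Jensen's inequality yield
\[
\E[f(u-\xi)]=\tfrac12\,\E\bigl[f(u-|\xi|)+f(u+|\xi|)\bigr]\le\E[K(\xi^2)]\le K(v)\le H_u(v),
\]
which is \eqref{eq:step}.

Define $U(y,t)\triangleq f(y/\sqrt t)$ for $t>0$, $U(y,0)\triangleq1_{\{y\le0\}}$, and $U(y,t)\triangleq0$ for $t<0$. For $y>0$, $t\ge0$ and a symmetric $\xi$ of variance $v$, we claim that
\begin{equation}\label{eq:U}
\E[U(y-\xi,t-v)]\le U(y,t).
\end{equation}
For $v<t$, this is \eqref{eq:step} after scaling by $\sqrt{t-v}$. For $v>t$ or $v=t=0$, it is trivial. For $v=t>0$, the left-hand side is $\pr(\xi\ge y)\le\min\{\frac12,t/(2y^2)\}\le U(y,t)$.

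Let $\tau$ be the first time at which $S_n\ge z$ or $Q_n>r$. Applying \eqref{eq:U} to the conditional laws of the jumps shows that $U(z-S_{n\wedge\tau},r-Q_{n\wedge\tau})$ is a non-negative supermartingale, starting at $f(u)$. Since $Q_n$ is non-decreasing, this supermartingale is eventually equal to $1$ on the event in \eqref{eq:level}. Fatou's lemma gives the first inequality in \eqref{eq:level}, and Lemma~\ref{lem:basic}(c) gives the second.

\vspace*{0.1cm}
\emph{Proof of the lower bounds in Theorem~\ref{th:level}:}
Example~\ref{ex:one} gives $\Pi(u)\ge1/(2u^2)$ for $u\ge1$. This proves the equality in item~1 and, by Lemma~\ref{lem:basic}(a), the first part of item~3.

The martingale in Example~\ref{ex:two} reaches the level with probability
\[
\pi(v)=\frac{y^2}{2u^2}+\frac v{2(u-y)^2}\Bigl[\frac12+\frac{y^2}{2(2u-y)^2}-\frac{y^2}{u^2}\Bigr],\qquad y=\sqrt{1-v}.
\]
Here $\pi(0)=1/(2u^2)$ and
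\[
\pi'(0)=\frac{3u-1-u^2}{u^2(2u-1)^2},
\]
which is positive for $1<u<\varphi^2$. This completes item~1.

Finally, let $u\le1$. In Example~\ref{ex:double}, an unsuccessful doubling step preserves $y^2+3t$. Let $k$ be the number of such steps after which $\beta\triangleq t/y^2$ first falls below $1$. The probability of missing the level is $2^{-k}(1-\beta/2)$, whereas
\[
1-f(u)=\frac z{\sqrt{z^2+3r}}=\frac{2^{-k}}{\sqrt{1+3\beta}} .
\]
Their ratio is $(1-\beta/2)\sqrt{1+3\beta}\le\frac79\sqrt{7/3}<\frac65$, which completes item~3. If $r/z^2=(4^k-1)/3$, then $\beta=0$ and the ratio is $1$. This proves item~2.

\subsection{Proof of Theorem~\ref{th:line}}

Multiplying the martingale by $b$, we may assume that $b=1$ and $a=x$. Comparing coefficients in \eqref{eq:W} gives
\begin{equation}\label{eq:pant}
2x^2W'(x)=2W(x)-W(2x).
\end{equation}
In the variable $1/x$, this is a pantograph equation. Such equations are known to arise in ruin problems with multiplicative jumps (see Gaver (1964) and Bogachev et al.\ (2007)).

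Euler's identity states that $\sum_{k\ge0}y^k/c_k=\prod_{j\ge0}(1-2^{-j}y)^{-1}$ for $|y|<1$. At $y=2^{-n-1}$, it gives $c_n=\sum_kp_k2^{-kn}$, where $p_k\triangleq2^{-k}c_\infty/c_k$ and $c_\infty\triangleq\lim c_n>0$. Therefore
\begin{equation}\label{eq:mix}
W(x)=\sum_{k=0}^\infty p_k\exp(-2^{-k}/x),\qquad\sum_{k=0}^\infty p_k=1 .
\end{equation}
In particular, $W$ increases from $W(0)\triangleq0$ to $1$.

\begin{lemma}\label{lem:four}
$W^{(4)}(x)\le0$ for $x\ge\frac12$.
\end{lemma}

\begin{IEEEproof}
With $t=1/x\le2$, formula \eqref{eq:mix} gives
\[
-\frac{x^4W^{(4)}(x)}{c_\infty}=g(t)+g(t/2)+\tfrac23\,g(t/4)+\tfrac8{21}\,g(t/8)+\tfrac{64}{315}\,g(t/16)+\cdots,
\]
where all the coefficients are positive and $g(t)\triangleq te^{-t}\bigl(24-t(6-t)^2\bigr)$. The cubic factor has three real roots, all larger than $0.9$. So $g$ is positive and log-concave on $(0,0.9]$, and its minimum over any closed subinterval is attained at an endpoint. We have
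\[
g(\tfrac12)>2.69,\qquad g(\tfrac14)>3,\qquad g(\tfrac18)>2.17,\qquad g(\tfrac1{16})>1.27 .
\]
Since $t(6-t)^2$ increases on $[0,2]$, we also have $g\ge-1/e$ on $[0,1]$, $g\ge-7.752/e$ on $[1,1.8]$, and $g\ge-14.4\,e^{-1.8}$ on $[1.8,2]$.

If $t\le0.9$, all the terms are positive. If $0.9<t\le1$, only the first term can be negative, and the second exceeds $2.69$. If $1<t\le2$, then considering $t\le1.8$ and $t>1.8$ separately gives $g(t)+g(t/2)>-2.86$. The next three terms add up to more than
\[
\tfrac23\cdot2.69+\tfrac8{21}\cdot2.17+\tfrac{64}{315}\cdot1.27>2.87,
\]
and the remaining ones are positive.
\end{IEEEproof}

Let $V$ be equal to $0$ on $(-\infty,0]$, to $T$ on $[0,\frac12]$, and to $W$ on $[\frac12,\infty)$.

\begin{lemma}\label{lem:V}
The function $V$ is concave and non-decreasing on $[0,\infty)$. For all $y>0$ and $s\ge0$,
\begin{equation}\label{eq:V}
2V(y)-V(y+s)-V(y-s)\le2s^2V'(y).
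\end{equation}
\end{lemma}

\begin{IEEEproof}
The first fifteen terms of the alternating series \eqref{eq:W} give, with errors below $10^{-6}$,
\[
W(\tfrac12)\approx0.458295,\quad W(1)\approx0.643503,\quad W(2)\approx0.790768,\quad W(4)\approx0.885912 .
\]
The derivatives at $\frac12$ are determined from these values by \eqref{eq:pant} and its consequences
\begin{align*}
x^2W''(x)&=(1-2x)W'(x)-W'(2x),\\
x^2W'''(x)&=(1-4x)W''(x)-2W'(x)-2W''(2x).
\end{align*}
With errors below $10^{-4}$, we obtain $W'(\frac12)\approx0.5462$, $W''(\frac12)\approx-0.9925$, and
\begin{equation}\label{eq:alpha}
W'''(\tfrac12)\approx2.2811,\qquad\alpha_1\approx1.4093,\qquad\alpha_2\approx-1.2300,\qquad\alpha_3\approx0.4892 .
\end{equation}
Since $6\alpha_3>W'''(\frac12)$, Lemma~\ref{lem:four} shows that $V''$ is concave on $[0,\infty)$. It tends to $0$ at infinity, so it is non-decreasing and non-positive. Thus $V$ is concave on $[0,\infty)$ and, being bounded, non-decreasing.

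For $0<s\le y$, the left-hand side of \eqref{eq:V} divided by $s^2$ equals
\[
-\int_0^1(1-\theta)\bigl[V''(y+\theta s)+V''(y-\theta s)\bigr]\,d\theta,
\]
which is non-decreasing in $s$ because $V''$ is concave. For $s\ge y$, the left-hand side of \eqref{eq:V} is non-increasing in $s$. It therefore suffices to treat $s=y$, that is, to prove
\[
J(y)\triangleq V(2y)-2V(y)+2y^2V'(y)\ge0 .
\]
For $y\ge\frac12$, we have $J(y)=0$ by \eqref{eq:pant}. For $0<y\le\frac14$, the values \eqref{eq:alpha} give
\begin{equation}\label{eq:J}
\frac{J(y)}{y^2}=2(\alpha_1+\alpha_2)+(4\alpha_2+6\alpha_3)y+6\alpha_3y^2\ge0.357-1.99y+2.93y^2>0.04 .
\end{equation}

For $\frac14\le y\le\frac12$, put $\theta=2-4y\in[0,1]$ and $j(\theta)=16J(y)$. In this range, \eqref{eq:pant} gives $J=2(W-T)-2y^2(W-T)'$. Hence
\[
j(0)=j'(0)=0,\qquad j''(0)=\tfrac12\bigl(6\alpha_3-W'''(\tfrac12)\bigr)>0.32 .
\]
By \eqref{eq:J}, $j(1)>0.04$. By Lemma~\ref{lem:four}, $j^{(4)}(\theta)=W^{(4)}(2y)+9\alpha_3<4.8$. Hermite interpolation at the nodes $0,0,0,1$ now yields, for some $\zeta\in[0,1]$,
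\begin{align*}
j(\theta)&=\tfrac12j''(0)\,\theta^2(1-\theta)+j(1)\,\theta^3-\tfrac1{24}j^{(4)}(\zeta)\,\theta^3(1-\theta)\\
&\ge\theta^2\bigl[0.16(1-\theta)+0.04\,\theta-0.2\,\theta(1-\theta)\bigr]
=\theta^2\bigl[0.16(1-\theta)^2+0.04\,\theta^2\bigr]\ge0 .
\end{align*}
\end{IEEEproof}

Let $y>0$, and let $\xi$ be symmetric with variance $v$. By \eqref{eq:V} at the point $y+v$, and then by concavity,
\[
\E[V(y+v-\xi)]\ge V(y+v)-vV'(y+v)\ge V(y).
\]
Let $Y_n=x+Q_n-S_n$, and let $\tau$ be the first time at which $Y_n\le0$. Then $1-V(Y_{n\wedge\tau})$ is a non-negative supermartingale, which equals $1$ from time $\tau$ on. Hence $\Sigma(x)\le1-V(x)$ for all $x>0$.

\vspace*{0.1cm}
\emph{Proof of the lower bound in Theorem~\ref{th:line}:}
In Example~\ref{ex:line}, if $Y_{n-1}=y>0$, then \eqref{eq:pant} gives
\[
\E[W(Y_n)\,|\,\mathcal F_{n-1}]=W(y+\varepsilon)-\varepsilon W'(y+\varepsilon).
\]
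By \eqref{eq:W}, $|W''(t)|\le C_xt^{-3}$ for $t\ge x$, with a constant $C_x$ depending only on $x$. So this conditional expectation differs from $W(y)$ by at most $C_x\varepsilon^2y^{-3}$. Since $y\ge x+(n-1)\varepsilon$, summing the errors shows that $\E[W(Y_n)]=W(x)+O(\varepsilon)$, uniformly in $n$.

Either $Y_n$ is absorbed at $0$, or $Y_n\to\infty$ and $W(Y_n)\to1$. The line is thus reached with probability $1-W(x)+O(\varepsilon)$. Letting $\varepsilon\to0$ gives $\Sigma(x)\ge1-W(x)$ for all $x>0$. In particular, \eqref{eq:line} holds for $x\ge\frac12$.

\vspace*{0.1cm}
\emph{Proof of the existence of the threshold $x_*$:}
Suppose that, for some $x'$, a conditionally symmetric martingale reaches the line $x'+Q_n$ with probability $1-W(x')+\delta$, where $\delta>0$. For $x<x'$, use Example~\ref{ex:line} with $\varepsilon=(x'-x)/N$. With probability at least $(1-\varepsilon/x^2)^N$, its first $N$ jumps vanish, and then $Y_N=x'$. On this event, continue with the better martingale. Letting $N\to\infty$ gives
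\[
\Sigma(x)\ge1-W(x)+\delta\,e^{-(x'-x)/x^2}>1-W(x).
\]
So $\{x:\Sigma(x)>1-W(x)\}$ is an initial segment of $(0,\frac12)$. It remains to show that it is not empty.

Assume that $\Sigma=1-W$ everywhere. Taking a first jump of $\pm s$ with equal probabilities, and continuing almost optimally, we get
\begin{equation}\label{eq:mid}
2W(x)\le W(x+s^2-s)+W(x+s^2+s),\qquad0<s<x .
\end{equation}
By \eqref{eq:mix} and dominated convergence, as $n\to\infty$,
\[
2^nW(2^{-n}x)=\sum_{i\le n}\frac{c_\infty}{c_{n-i}}\,2^ie^{-2^i/x}\ \longrightarrow\ \omega(x)\triangleq\sum_{i\in\mathbb Z}2^ie^{-2^i/x},
\]
locally uniformly on $(0,\infty)$. Replace $(x,s)$ by $(2^{-n}x,2^{-n}s)$ in \eqref{eq:mid}, multiply by $2^n$, and pass to the limit. This shows that the continuous function $\omega$ is convex.

Also, $\omega(2x)=2\omega(x)$ and $\omega(0+)=0$. Hence $\omega(x)/x$ is non-decreasing and invariant under doubling, so it equals a constant $C$. The measure with mass $2^i$ at each point $2^i$ then has the same Laplace transform as $C$ times Lebesgue measure on $(0,\infty)$, which is impossible. This completes the proof of Theorem~\ref{th:line}.

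\begin{remark}
The failure of \eqref{eq:line} near the line thus comes from the periodic fluctuation of $\omega(x)/x$ in $\log_2x$. Fluctuations of this kind, together with the products $c_n$, are familiar from the analysis of algorithms (see Flajolet (1985)).
\end{remark}

\subsection{Proof of Corollaries~\ref{cor:bounded} and~\ref{cor:super}}

Corollary~\ref{cor:bounded} follows from \eqref{eq:level} and Example~\ref{ex:one}, whose only jump is bounded by $z\le d$.

For Corollary~\ref{cor:super}, we use the reduction in Sason (2013). The sums $\sum_{k\le n}\eta_k$ form a conditionally symmetric martingale with predictable quadratic variation $Q_n$, and they dominate $X_n-X_0$. Each crossing event for the supermartingale is therefore contained in the corresponding event for this martingale, to which Theorems~\ref{th:level} and~\ref{th:line} apply.

\section*{References}
{\footnotesize\noindent
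Bogachev, L., Derfel, G., Molchanov, S., Ockendon, J., 2007. On bounded solutions of the balanced generalized pantograph equation. arXiv:math/0703897.\\
Burkholder, D.L., 1991. Explorations in martingale theory and its applications. Lecture Notes in Mathematics, vol.~1464. Springer, pp.~1--66.\\
De la Pe\~na, V.H., 1999. A general class of exponential inequalities for martingales and ratios. Annals of Probability~27, 537--564.\\
Dubins, L.E., Savage, L.J., 1965a. A Tchebycheff-like inequality for stochastic processes. Proceedings of the National Academy of Sciences USA~53, 274--275.\\
Dubins, L.E., Savage, L.J., 1965b. How to Gamble if You Must: Inequalities for Stochastic Processes. McGraw-Hill.\\
Dzhaparidze, K., van Zanten, J.H., 2001. On Bernstein-type inequalities for martingales. Stochastic Processes and their Applications~93, 109--117.\\
Dzindzalieta, D., 2006. An exact bound for tail probabilities for a class of conditionally symmetric bounded martingales. Lietuvos Matematikos Rinkinys~46 (special issue), 433--438.\\
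Fan, X., Grama, I., Liu, Q., 2015. Exponential inequalities for martingales with applications. Electronic Journal of Probability~20, no.~1, 1--22.\\
Fan, X., Grama, I., Liu, Q., 2017. Martingale inequalities of type Dzhaparidze and van Zanten. Statistics~51; arXiv:1404.4776.\\
Flajolet, P., 1985. Approximate counting: a detailed analysis. BIT~25, 113--134.\\
Freedman, D., 1975. On tail probabilities for martingales. Annals of Probability~3, 100--118.\\
Gaver, D.P., 1964. An absorption probability problem. Journal of Mathematical Analysis and Applications~9, 384--393.\\
Marshall, A.W., 1960. A one-sided analog of Kolmogorov's inequality. Annals of Mathematical Statistics~31, 483--487.\\
Os\c{e}kowski, A., 2010. Weak type inequalities for conditionally symmetric martingales. Statistics and Probability Letters~80, 2009--2013.\\
Pinelis, I., 2007. Exact inequalities for sums of asymmetric random variables, with applications. Probability Theory and Related Fields~139, 605--635.\\
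Sason, I., 2013. Tightened exponential bounds for discrete-time conditionally symmetric martingales with bounded jumps. Statistics and Probability Letters~83, 1928--1936.\\
Wang, G., 1991. Sharp maximal inequalities for conditionally symmetric martingales and Brownian motion. Proceedings of the American Mathematical Society~112, 579--586.\par}

\end{document}
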